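# An Elementary Proof of Consistency and Asymptotic Normality in the Mark-Specific Proportional Hazards Model for Recurrent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zeng, Bicket and Li (2025) proposed a dual weighted partial likelihood estimator for recurrent gap times with continuous marks, and showed that it is uniformly consistent and asymptotically normal. We give a short proof of both theorems from Kolmogorov's maximal inequality and Lyapunov's central limit theorem. Selecting one record per subject at random removes the within-subject dependence from the uniform bounds. The risk-set averages converge faster than the estimator, so the triangle inequality reduces the score to a sum of independent terms. No compensated counting process, Donsker theorem or argmax lemma is needed. The proof also weakens the bandwidth condition $nh^3\to\infty$ to $nh^2\to\infty$, and a short additional argument removes the separate moment condition on the covariates.

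## 1 Introduction

Recurrent events often come with a continuous measurement, or mark, such as the dosage of an opioid refill. A covariate may affect the hazard differently at different marks. To study such effects, Yang et al. (2025) introduced a marginal proportional hazards model for gap times whose coefficient is a smooth function of the mark. Their inference rests on two theorems, which give uniform consistency and asymptotic normality of the estimated coefficient.

Their method joins two lines of work. Wang and Chang (1999) and Huang and Chen (2003) used the symmetry of a subject's completed gaps to justify weighting each gap by the inverse of their number. Such weighting amounts to averaging over a random choice of one record per subject (Hoffman et al., 2001; Williamson et al., 2003; Luo and Huang, 2011). For a single event, Sun et al. (2009) localized the partial likelihood in the mark, as Cai and Sun (2003) and Tian et al. (2005) had done in time.

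The only earlier proof of the two theorems that we know is that of Yang et al., which adapts the argument of Sun et al. It uses the Glivenko–Cantelli and Donsker theorems, a uniform argmax lemma, and a convergence lemma of Gilbert et al. (2008). It also rewrites the score with compensated counting processes, which leads to a variance calculation with twelve terms.

We show that this machinery can be avoided. The kernel weights have bounded total mass, so replacing a risk-set average by its limit changes the score by no more than the order of its uniform error. With a square-integrable relative risk this error is $O_p(n^{-1/2})$, which is negligible on the estimator's scale $(nh)^{-1/2}$. No cancellation is required, and hence no compensator. One elementary maximal inequality supplies this error bound and all the uniform convergence that we use.

Several ingredients are borrowed. Random selection of records comes from the work cited above, and symmetrization is standard (Pollard, 1984). The treatment of kernels of bounded variation goes back to Nadaraya (1965). Concavity arguments for the Cox model appear in Andersen and Gill (1982) and Hjort and Pollard (1993). The negligibility of root-$n$ errors in kernel estimation is a familiar principle, and both Sun et al. and Yang et al. invoke the root-$n$ rate for risk sets. Our contribution is to apply it directly to the uncompensated score and to obtain a complete proof from these few tools.

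Section 2 states the model and the results, and Section 3 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2 Methodology

### 2.1 The Mark-specific Model for Gap Times

There are $n$ independent and identically distributed subjects. Subject $i$ has covariates $Z_i\in\mathbb R^p$, gap times $T_{i1},T_{i2},\ldots$ with marks $V_{i1},V_{i2},\ldots\in[0,1]$, and a follow-up time $C_i$. Given $Z_i$, the follow-up time is independent of the gaps and marks. The mark-specific hazard is

$$\lambda(t,v\mid Z)=\lambda_0(t,v)\exp\{\beta(v)^{\mathrm T}Z\}.\tag{1}$$

In particular, $(T_{i1},V_{i1})$ has conditional density $\Pr(T_{i1}\ge t\mid Z_i)\lambda(t,v\mid Z_i)$.

Let $M_i<\infty$ be the number of gaps completed by time $C_i$, and put $R_i=\max(M_i,1)$. The subject contributes the records

$$O_{ij}=(X_{ij},\delta_{ij},\delta_{ij}V_{ij},Z_i),\qquad j=1,\ldots,R_i,$$

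where $(X_{ij},\delta_{ij})=(T_{ij},1)$ if $M_i\ge1$, and $(X_{i1},\delta_{i1})=(C_i,0)$ otherwise. Thus $X_{i1}=\min(T_{i1},C_i)$ and $\delta_{i1}=1(T_{i1}\le C_i)$ in all cases. For a fixed horizon $\tau$, put $\Delta_{ij}=\delta_{ij}1(X_{ij}\le\tau)$. Symbols without subscripts refer to the first record of a generic subject.

The retained records are assumed to be identically distributed within subjects:

**(A)** Given $Z_i$ and $R_i=r$, the records $O_{i1},\ldots,O_{ir}$ have a common distribution.

This is the assumption of Yang et al. in the form used in their proof, after integrating out their latent variable. It holds if the pairs $(T_{ij},V_{ij})$ are exchangeable given $Z_i$, because permuting the first $r$ pairs preserves the event $\{M_i=r\}$.

### 2.2 The Dual Weighted Estimator

For a function $\phi$ of a record and a function $f(t,z)$, define

$$\mathbb A_n\phi=\frac1n\sum_{i=1}^n\frac1{R_i}\sum_{j=1}^{R_i}\phi(O_{ij}),\qquad \mathbb P_{n,v}f=\mathbb A_n\{\Delta K_h(V-v)f(X,Z)\},$$

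where $K_h(x)=K(x/h)/h$. For $q=0,1,2$, let

$$S^{(q)}(t,\theta)=\mathbb A_n\{1(X\ge t)e^{\theta^{\mathrm T}Z}Z^{\otimes q}\},\qquad s^{(q)}=\mathbb ES^{(q)}.$$

Put $\bar Z_n=S^{(1)}/S^{(0)}$ and $J_n=S^{(2)}/S^{(0)}-\bar Z_n^{\otimes2}$. Define $\bar z$ and $J$ in the same way from the $s^{(q)}$.

Up to a term free of $\theta$, the log pseudo-likelihood of Yang et al., divided by $n$, is

$$\ell_n(v,\theta)=\mathbb P_{n,v}\{\theta^{\mathrm T}z-\log S^{(0)}(t,\theta)\}.$$

Its gradient and negative Hessian are

$$U_n(v,\theta)=\mathbb P_{n,v}\{z-\bar Z_n(t,\theta)\},\qquad H_n(v,\theta)=\mathbb P_{n,v}J_n(t,\theta).$$

Let $\hat\beta(v)$ maximize $\ell_n(v,\cdot)$ over $\Theta=[-B,B]^p$, with $B$ as in (C1) below. Theorem 1 shows that this is the root of the score considered by Yang et al.

### 2.3 Asymptotic Results

Fix $[a,b]\subset(0,1)$.

**Regularity Conditions**

- **(C1)** The function $\beta:[0,1]\to(-B,B)^p$ is twice continuously differentiable, and $\partial_v^2\lambda_0$ is continuous on $[0,\tau]\times[0,1]$.
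- **(C2)** The functions $s^{(0)},s^{(1)},s^{(2)}$ are finite and continuous on $[0,\tau]\times\Theta$.
- **(C3)** On that set $s^{(0)}>0$. For $v\in[a,b]$, the matrix $\Sigma(v)=\int_0^\tau J(t,\beta(v))s^{(0)}(t,\beta(v))\lambda_0(t,v)\,dt$ is positive definite.
- **(C4)** The kernel $K$ is even, has bounded variation, vanishes outside $[-1,1]$ and integrates to one. Also $nh^2\to\infty$ and $nh^5\to0$.

Yang et al. assume in addition that $nh^3\to\infty$ and $\mathbb E\{\|Z\|^4e^{2B\|Z\|}\}<\infty$.

**Theorem 1 (Uniform Consistency).** *Under (A) and (C1)–(C4),*

$$\sup_{v\in[a,b]}|\hat\beta(v)-\beta(v)|=o_p(1).$$

*With probability tending to one, for all $v\in[a,b]$, $\hat\beta(v)$ is the unique root of $U_n(v,\cdot)$ in $\Theta$. If $K\ge0$, it is then also the unique root and the unique maximizer in $\mathbb R^p$.*

For the second theorem, put $g_v(t,z)=z-\bar z(t,\beta(v))$ and

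$$\zeta_i=\frac{\sqrt h}{R_i}\sum_{j=1}^{R_i}\Delta_{ij}K_h(V_{ij}-v)\,g_v(X_{ij},Z_i),\qquad \Lambda_h(v)=\mathbb E\,\zeta_1^{\otimes2}.$$

**Theorem 2 (Asymptotic Normality).** *Under (A) and (C1)–(C4), for each $v\in[a,b]$, the matrices $\Lambda_h(v)$ are bounded and*

$$\sqrt{nh}\,\Sigma(v)\{\hat\beta(v)-\beta(v)\}=\sqrt{nh}\,U_n(v,\beta(v))+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i)+o_p(1).\tag{2}$$

*Consequently, whenever the asymptotic variance $\Lambda(v)=\lim_n\Lambda_h(v)$ of the score exists,*

$$\sqrt{nh}\{\hat\beta(v)-\beta(v)\}\xrightarrow{d}N\big(0,\ \Sigma(v)^{-1}\Lambda(v)\Sigma(v)^{-1}\big).$$

*If it does not exist, the left side has no limit distribution.*

The statement of Yang et al. presupposes $\Lambda(v)$, so Theorem 2 covers every case in which their conclusion can hold. Their proof evaluates $\Lambda(v)$ by taking limits in conditional densities of one and two records, whose regularity is left implicit. The next proposition makes that regularity explicit.

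Let $f_r(t,u\mid Z)\,dt\,du=\Pr(X\in dt,V\in du,\delta=1\mid Z,R=r)$. Dropping the subject index, write $g_j=\Delta_jg_v(X_j,Z)$ and define

$$G(u)=\sum_{r\ge1}\frac{\Pr(R=r)}r\,\mathbb E\Big[\int_0^\tau g_v(t,Z)^{\otimes2}f_r(t,u\mid Z)\,dt\ \Big|\ R=r\Big],$$

$$\mu(F)=\mathbb E\Big[R^{-2}\sum_{j\ne k}|g_j||g_k|\,1\{(V_j,V_k)\in F\}\Big].$$

**Proposition 1 (Variance Formula).** *Suppose also that $G$ is continuous at $v$ and that $\mu([v-h,v+h]^2)=o(h)$, as holds when $\mu$ has a bounded density near $(v,v)$. Then $\Lambda(v)=\nu_0G(v)$, where $\nu_0=\int K^2$.*

This is the formula $\sum_r\Pr(R=r)\Lambda_r(v)$ of Yang et al., with their $f$ read as the event density $f_r$.

## 3 Discussion

The proof works because the kernel weights the events but not the risk sets. The risk-set averages therefore use the whole sample, and their sampling error does not appear in (2). Within-subject dependence affects the limit only through $\Lambda(v)$, and no moment of $R$ is needed.

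With one record per subject, $\mu=0$ and $G(v)=\Sigma(v)$. The argument then gives Theorems 2 and 3 of Sun et al. (2009) for time-independent covariates, with limiting variance $\nu_0\Sigma(v)^{-1}$. We have not considered time-dependent covariates or the estimation of $\Lambda(v)$.

Two features of our formulation are only implicit in the original statements: the conditioning on $R$ in (A), and the existence of $\Lambda(v)$. Section S.6 shows that neither can be omitted.

## Supplementary Materials: Proofs

Throughout, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm. The letter $c$ denotes a positive constant free of $n$, and we take $h<\min(a,1-b)$. Suprema run over $t\in[0,\tau]$, $\theta\in\Theta$ and $v\in[a,b]$, with outer probability understood where needed. We write $|\mathbb P_{n,v}|$ for $\mathbb P_{n,v}$ with $|K|$ in place of $K$.

We use two textbook results.

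- **Kolmogorov's inequality.** The partial sums $S_k$ of independent centered variables with total variance $s^2$ satisfy $\Pr(\max_k|S_k|\ge x)\le s^2/x^2$. Integrating $\min(1,s^2/x^2)$ gives $\mathbb E\max_k|S_k|\le2s$.
- **Lyapunov's theorem.** For each $n$, take $n$ i.i.d. centered vectors whose covariance tends to $\Lambda$ and whose third absolute moment is $o(\sqrt n)$. Their sum divided by $\sqrt n$ converges in distribution to $N(0,\Lambda)$.

### S.1 Preliminaries

Choose one record $O_i^*$ uniformly from each subject, independently across subjects. By (A), the $O_i^*$ are i.i.d. copies of the first record $O$, and

$$\mathbb A_n\phi=\mathbb E\Big[\frac1n\sum_{i=1}^n\phi(O_i^*)\ \Big|\ \text{data}\Big].\tag{3}$$

In particular, $\mathbb E\mathbb A_n\phi=\mathbb E\phi(O)$.

**Lemma 1.** *For real functions $W$ and $\xi$ of a record,*

$$\mathbb E\sup_I\big|(\mathbb A_n-\mathbb E)\{W1(\xi\in I)\}\big|\le4(\mathbb EW^2/n)^{1/2},$$

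*where $I$ ranges over the open and closed upper half-lines, including $\emptyset$ and $\mathbb R$.*

*Proof.* By (3) and Jensen's inequality, it suffices to treat the ordinary average over the $O_i^*$. Replace its mean by the average over an independent copy of the sample, again by Jensen's inequality. The paired differences are symmetric, so we may multiply them by independent random signs $\epsilon_i$. The triangle inequality then gives the bound

$$\frac2n\,\mathbb E\sup_I\Big|\sum_i\epsilon_iW_i^*1(\xi_i^*\in I)\Big|.$$

Condition on the records and sort them by decreasing $\xi_i^*$. Each sum is now a partial sum of the $\epsilon_iW_i^*$. Kolmogorov's inequality bounds the display by $4n^{-1}\mathbb E(\sum_iW_i^{*2})^{1/2}\le4(\mathbb EW^2/n)^{1/2}$. $\square$

Next we compute means. The function $e^{B|z|_1}$ is at most the sum of $e^{\theta^{\mathrm T}z}$ over the vertices of $\Theta$. Hence (C2) at $t=0$ gives

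$$\mathbb E\{(1+|Z|)^2e^{B|Z|_1}\}<\infty.\tag{4}$$

Let $f(t,z)$ be bounded by a polynomial in $|z|$. Model (1) and the conditional independence of $C$ give, for bounded $\psi$,

$$\mathbb E\{\Delta\psi(V)f(X,Z)\}=\int_0^1\psi(u)P_uf\,du,\qquad P_uf:=\mathbb E\int_0^\tau f(t,Z)1(X\ge t)\lambda(t,u\mid Z)\,dt.\tag{5}$$

The same identity holds for all nonnegative $\psi$ and $f$. From the definitions,

$$P_vg_v=0,\qquad P_vJ(\cdot,\beta(v))=\Sigma(v).\tag{6}$$

The map $u\mapsto P_uf$ is twice continuously differentiable. To see this, take $\psi=f=1$ in (5), which gives $\iint\lambda_0\le1/\min s^{(0)}<\infty$. By (C1), $\lambda_0(t,u)$ differs from an affine function $\alpha_0(t)+\alpha_1(t)u$ by a remainder that is bounded along with its first two $u$-derivatives. Thus $\alpha_0$ and $\alpha_1$ are integrable. It follows that, for an integrable $L$ and some $B'<B$,

$$|\partial_u^k\lambda(t,u\mid z)|\le L(t)(1+|z|)^2e^{B'|z|_1},\qquad k=0,1,2,$$

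and (4) permits differentiation under the integral. Since $K$ is even, Taylor's formula now gives, uniformly in $v$,

$$\mathbb E\,\mathbb P_{n,v}f=\int K(x)P_{v+hx}f\,dx=P_vf+O(h^2).\tag{7}$$

**Lemma 2.**

*(a) For $q=0,1,2$, $\sup_{t,\theta}|S^{(q)}-s^{(q)}|=o_p(1)$. Hence $\sup_{t,\theta}(|\bar Z_n-\bar z|+|J_n-J|)=o_p(1)$.*

*(b) For each polynomially bounded $f$, $\sup_v|\mathbb P_{n,v}f-P_vf|=o_p(1)$. Also $m_n:=\sup_v|\mathbb P_{n,v}|1=O_p(1)$.*

*Proof.* (a) Let $w(Z)$ be an entry of $Z^{\otimes q}$, and expand $e^{\theta^{\mathrm T}Z}$ in its power series. The expected supremum for that entry is at most

$$\sum_{k\in\mathbb N_0^p}\frac{B^{|k|_1}}{k!}\,\mathbb E\sup_t\big|(\mathbb A_n-\mathbb E)\{w(Z)Z^k1(X\ge t)\}\big|.$$

Each term tends to zero by Lemma 1. It is also at most $2B^{|k|_1}\mathbb E|w(Z)Z^k|/k!$, and these bounds sum to $2\mathbb E\{|w(Z)|e^{B|Z|_1}\}<\infty$. Dominated convergence gives the first claim. The second follows because $\min s^{(0)}>0$.

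(b) Write $K=K_1-K_2$, where each $K_l$ is nondecreasing with values in some $[0,\kappa]$. Then

$$K_l\{(u-v)/h\}=\int_0^\kappa1\big[K_l\{(u-v)/h\}>y\big]\,dy,$$

and each integrand is the indicator of an upper half-line in $u$. Lemma 1 with $W=\Delta f(X,Z)$ and $\xi=\delta V$ yields

$$\mathbb E\sup_v|\mathbb P_{n,v}f-\mathbb E\,\mathbb P_{n,v}f|\le\frac c{h\sqrt n}\to0.$$

Combine this with (7). For $m_n$, apply the result to $f=1$ and the kernel $|K|/\int|K|$. $\square$

### S.2 Proof of Theorem 1 (Uniform Consistency)

By Lemma 2(a), replacing $\bar Z_n$ and $J_n$ by $\bar z$ and $J$ changes $U_n$ and $H_n$ uniformly by at most $m_n\,o_p(1)=o_p(1)$.

Let $f_\theta$ be $z-\bar z(t,\theta)$ or $J(t,\theta)$. By uniform continuity, the family $\{f_\theta\}$ has a finite $\varepsilon$-net in the supremum distance. Lemma 2(b) applies to each member of the net. Passing to the net costs at most $\varepsilon(m_n+\sup_vP_v1)=\varepsilon\,O_p(1)$. Thus $\mathbb P_{n,v}f_\theta-P_vf_\theta\to0$ in probability, uniformly in $(v,\theta)$. With $H(v,\theta)=P_vJ(\cdot,\theta)$, and using (6), we obtain

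$$\sup_v|U_n(v,\beta(v))|=o_p(1),\qquad \sup_{v,\theta}|H_n(v,\theta)-H(v,\theta)|=o_p(1).\tag{8}$$

The quantity $x^{\mathrm T}J(t,\theta)x$ is the variance of $x^{\mathrm T}Z$ under the law with density proportional to $1(X\ge t)e^{\theta^{\mathrm T}Z}$. It vanishes exactly when $x^{\mathrm T}Z$ is almost surely constant on $\{X\ge t\}$, a condition free of $\theta$. Since $H(v,\beta(v))=\Sigma(v)$ is positive definite, so is every $H(v,\theta)$. By continuity and compactness, the eigenvalues of $H$ are at least $2\rho$ for some $\rho>0$.

With probability tending to one, all eigenvalues of $H_n$ are therefore at least $\rho$ on $[a,b]\times\Theta$. On this event, Taylor's formula with $d=\hat\beta(v)-\beta(v)$ gives

$$0\le\ell_n(v,\hat\beta(v))-\ell_n(v,\beta(v))\le|U_n(v,\beta(v))|\,|d|-\tfrac12\rho|d|^2.$$

Hence

$$\sup_v|\hat\beta(v)-\beta(v)|\le\frac2\rho\sup_v|U_n(v,\beta(v))|=o_p(1).$$

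The curve $\beta$ stays a positive distance from the boundary of $\Theta$. So, with probability tending to one, every $\hat\beta(v)$ is interior and is a root of the score. Strict concavity makes it the only root in $\Theta$. If $K\ge0$, then $\ell_n(v,\cdot)$ is concave on $\mathbb R^p$. The roots of the score are then the maximizers, and they form a convex set in which $\hat\beta(v)$ is isolated. There are therefore no others. $\square$

### S.3 Proof of Theorem 2 (Asymptotic Normality)

Fix $v$, and write $\beta=\beta(v)$ and $g=g_v$.

*Step 1: replace the risk-set average.* Put

$$D_n(t)=\sup_{t\le t'\le\tau}\sum_{q=0}^1|S^{(q)}(t',\beta)-s^{(q)}(t',\beta)|,\qquad \sigma^2(t)=\mathbb E\{1(X\ge t)(1+|Z|)^2e^{2\beta^{\mathrm T}Z}\}.$$

Apply Lemma 1 with $\xi=X$ and with $W$ an entry of $1(X\ge t)e^{\beta^{\mathrm T}Z}Z^{\otimes q}$. This gives

$$\mathbb ED_n(t)\le c\,\sigma(t)/\sqrt n.\tag{9}$$

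We have $\bar Z_n-\bar z=\{(S^{(1)}-s^{(1)})-\bar z(S^{(0)}-s^{(0)})\}/S^{(0)}$. By Lemma 2(a), the denominator is bounded away from zero with probability tending to one. The triangle inequality gives

$$|U_n(v,\beta)-\mathbb P_{n,v}g|\le O_p(1)\,|\mathbb P_{n,v}|D_n.$$

If $\sigma(0)<\infty$, then $|\mathbb P_{n,v}|D_n\le m_nD_n(0)=O_p(n^{-1/2})$. In particular,

$$\sqrt{nh}\,|\mathbb P_{n,v}|D_n=o_p(1).\tag{10}$$

The moment condition of Yang et al., read with the $\ell^1$ norm, implies $\sigma(0)<\infty$, and their Donsker argument needs this square integrability. Section S.4 proves (10) without it. Therefore

$$\sqrt{nh}\,U_n(v,\beta)=\sqrt{nh}\,\mathbb P_{n,v}g+o_p(1)=n^{-1/2}\sum_{i=1}^n\zeta_i+o_p(1).\tag{11}$$

*Step 2: bound the moments.* By (6) and (7), $\sqrt n\,\mathbb E\zeta_1=O(\sqrt{nh^5})\to0$. For $k=2,3$, Jensen's inequality within the subject, followed by (A) and (5), gives

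$$\mathbb E|\zeta_1|^k\le h^{k/2}\,\mathbb E\{\Delta|K_h(V-v)g(X,Z)|^k\}=h^{1-k/2}\int|K(x)|^kP_{v+hx}|g|^k\,dx=O(h^{1-k/2}).$$

Thus $\Lambda_h(v)$ is bounded, the expression (11) is $O_p(1)$, and $\mathbb E|\zeta_1|^3=O(h^{-1/2})=o(\sqrt n)$.

*Step 3: invert the score equation.* With probability tending to one, $U_n(v,\hat\beta(v))=0$, and then

$$U_n(v,\beta)=\Big[\int_0^1H_n\big(v,\beta+x\{\hat\beta(v)-\beta\}\big)\,dx\Big]\{\hat\beta(v)-\beta\}.$$

The bracket tends in probability to $\Sigma(v)$, by (8), Theorem 1 and the continuity of $H$. Together with Steps 1 and 2, this proves (2).

If $\Lambda_h(v)\to\Lambda(v)$, Lyapunov's theorem applied to (2) gives the stated limit. Otherwise the bounded sequence $\Lambda_h(v)$ has two distinct subsequential limits, and the same argument gives two distinct normal limits. $\square$

### S.4 The Bound (10) Without a Moment Condition

This section is needed only if $\sigma(0)=\infty$. The point is that subjects with a very large relative risk leave the risk set quickly. Put

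$$A(t)=\int_0^t\!\!\int_0^1|K_h(u-v)|\lambda_0(t',u)\,du\,dt'.$$

This function is continuous and nondecreasing, with $A(0)=0$ and $A(\tau)=O(1)$. Since $h|K_h|$ is bounded and $\beta(\cdot)$ is Lipschitz,

$$-\log\Pr(X\ge t\mid Z)\ge\int_0^t\!\!\int_0^1\lambda(t',u\mid Z)\,du\,dt'\ge c^{-1}hA(t)\,e^{\beta^{\mathrm T}Z-ch|Z|}.$$

Choose $\gamma\in(0,1)$ so that $(2-\gamma)\beta\in(-B,B)^p$. The inequality $e^{-x}\le x^{-\gamma}$ and (4) give, for small $h$ and $A(t)>0$,

$$\sigma^2(t)\le c\{hA(t)\}^{-\gamma}\,\mathbb E\{(1+|Z|)^2e^{(2-\gamma)\beta^{\mathrm T}Z+ch|Z|}\}\le c\{hA(t)\}^{-\gamma}.$$

Because $D_n$ is nonincreasing, $D_n(t)A(t)^{1/2}\le Q_n:=\int_0^\tau D_n\,d(A^{1/2})$ for every $t$. By (9) and (5), respectively,

$$\mathbb EQ_n\le\frac c{\sqrt{nh^\gamma}}\int_0^\tau A^{-\gamma/2}\,d(A^{1/2})\le\frac c{\sqrt{nh^\gamma}},\qquad \mathbb E\,|\mathbb P_{n,v}|A^{-1/2}\le c\int_0^\tau A^{-1/2}\,dA\le c.$$

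The second bound also shows that, almost surely, every record with nonzero weight has $A(X)>0$. Hence

$$\sqrt{nh}\,|\mathbb P_{n,v}|D_n\le\sqrt{nh}\,Q_n\,|\mathbb P_{n,v}|A^{-1/2}=O_p(h^{(1-\gamma)/2})=o_p(1).\qquad\square$$

### S.5 Proof of Proposition 1 (Variance Formula)

Expand $\zeta_1^{\otimes2}$ as a double sum over records. By (A), the diagonal terms contribute

$$h\,\mathbb E\{R^{-1}\Delta K_h(V-v)^2g_v(X,Z)^{\otimes2}\}=\int K(x)^2G(v+hx)\,dx\to\nu_0G(v).$$

The other terms contribute at most $h^{-1}(\sup|K|)^2\mu([v-h,v+h]^2)=o(1)$ in norm. $\square$

### S.6 Two Examples

These examples are not used in the proofs. In both, $C=\tau=1$, $Z$ is Bernoulli$(1/2)$, and the gaps are i.i.d. standard exponential and independent of $Z$. Each $V_j$ is uniform and independent of $(T_j,Z)$. Thus (1) and (C1)–(C3) hold with $\lambda_0=1$, $\beta=0$ and $\bar z(t,0)=1/2$.

*Conditioning on $R$ is needed.* When $Z=0$, let the marks be i.i.d. and independent of the gaps. When $Z=1$, let $V_j=1-e^{-T_{j+1}}$. The pairs $(T_j,V_j)$ then have a common law given $Z$. Near a mark $v>1-e^{-1}$, the densities of events weighted by $1/R$ in the two groups are

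$$d_0=\Pr(T_1\le1),\qquad d_1=\sum_{m\ge1}m^{-1}\Pr(T_1+\cdots+T_m\le1)>d_0.$$

The second formula holds because, when $Z=1$, such a mark forces the next gap to exceed one. The gaps are exchangeable, so $\bar Z_n(\cdot,0)\to1/2$ uniformly, as before. Hence $U_n(v,0)\to(d_1-d_0)/4>0$ in probability. Since $|H_n(v,\theta)|\le\frac14|\mathbb P_{n,v}|1=O_p(1)$, no root of the score is consistent.

*The limit $\Lambda(v)$ need not exist.* Choose a subsequence $h'_k$ of the bandwidths with $h'_{k+1}/h'_k\to0$, and let

$$F=\bigcup_{k\text{ even}}\{u:h'_{k+1}<|u-v|\le h'_k\}.$$

Generate the marks independently of $Z$ and the gaps, using a uniform latent variable $\eta$. If $\eta\in F$, set every mark equal to $\eta$. Otherwise draw the marks independently and uniformly from $[0,1]\setminus F$. The pairs are i.i.d. given $\eta$, so (A) holds. The expansion in Section S.5 gives

$$4\Lambda_h(v)=\nu_0\,\mathbb E(\delta/R)+\mathbb E(1-1/R)\int K(x)^2\,1(v+hx\in F)\,dx+O(h).$$

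Along $h'_k$, the integral tends to $\nu_0$ for even $k$ and to $0$ for odd $k$.

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics*, 10, 1100–1120.

Cai, Z. and Sun, Y. (2003). Local linear estimation for time-dependent coefficients in Cox's regression models. *Scandinavian Journal of Statistics*, 30, 93–111.

Gilbert, P. B., McKeague, I. W. and Sun, Y. (2008). The 2-sample problem for failure rates depending on a continuous mark: an application to vaccine efficacy. *Biostatistics*, 9, 263–276.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika*, 88, 1121–1134.

Huang, Y. and Chen, Y. Q. (2003). Marginal regression of gaps between recurrent events. *Lifetime Data Analysis*, 9, 293–303.

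Luo, X. and Huang, C.-Y. (2011). Analysis of recurrent gap time data using the weighted risk-set method and the modified within-cluster resampling method. *Statistics in Medicine*, 30, 301–311.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*, 10, 186–190.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

Sun, Y., Gilbert, P. B. and McKeague, I. W. (2009). Proportional hazards models with continuous marks. *Annals of Statistics*, 37, 394–426.

Tian, L., Zucker, D. and Wei, L. J. (2005). On the Cox model with time-varying regression coefficients. *Journal of the American Statistical Association*, 100, 172–183.

Wang, M.-C. and Chang, S.-H. (1999). Nonparametric estimation of a recurrent survival function. *Journal of the American Statistical Association*, 94, 146–153.

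Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. *Biometrics*, 59, 36–42.

Yang, E., Zeng, D., Bicket, M. and Li, Y. (2025). A new class of mark-specific proportional hazards models for recurrent events: application to opioid refills among post-surgical patients. arXiv:2509.11472.
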